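# A Law of Robustness beyond the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Huang and Zhang showed that a model with $p$ parameters that fits $n$ noisy samples has Lipschitz constant $\tilde\Omega(\sqrt{n/p})$, for every distribution and every norm. We ask how far this can be improved for two-layer networks of width $k$ on $\mathbb R^d$, where $p\approx kd$. For every distribution on the cube, we prove that the global $\ell_\infty$-Lipschitz constant is $\tilde\Omega(\sqrt{n/k})$ for two families: sine networks with arbitrary weights, and networks with any Lipschitz activation whose weight vectors are flat, for example ternary. This gains a factor $\sqrt d$ and is optimal. With no restriction on the activation or the weights, we lose at most a factor $\min(k,d)^{1/3}$. For $\ell_q$ with $1\le q\le2$ no restriction is needed, and the optimal law is $\tilde\Theta(1+n^{1-1/q}/\sqrt k)$. With three layers the gain disappears.

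## 1 Introduction

A predictor with a small Lipschitz constant is stable under small changes of its input. Laws of robustness say that such a predictor must be large if it fits noisy labels. Bubeck, Li and Nagaraj (2021) conjectured that a two-layer network with $k$ neurons needs Euclidean Lipschitz constant $\Omega(\sqrt{n/k})$ on $n$ random points of the sphere. Bubeck and Sellke (2023) proved the bound $\tilde\Omega(\sqrt{nd/p})$ for models with $p$ parameters and isoperimetric data.

Wu, Huang and Zhang (2023) allowed any distribution on the unit ball of any norm, and obtained $\tilde\Omega(\sqrt{n/p})$. They attribute the missing $\sqrt d$ to isoperimetry and suggest that about $n$ parameters may be enough without it. Since $p\approx kd$, their bound is vacuous once a two-layer network has $n/d$ neurons.

The $\ell_\infty$ norm is the natural test case. It is the usual threat model for images, and concentration gives no factor of $d$ there even for uniform data, because a single coordinate is 1-Lipschitz and has constant variance. This leads to our question:

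> *Without isoperimetry and without Euclidean geometry, does a robust two-layer network still need one neuron per sample?*

**Notations.** A *network of width $k$* is a function
$$f(x)=c+\sum_{j=1}^k\psi_j(\langle w_j,x\rangle)$$
with $w_j\neq0$ and arbitrary Lipschitz *profiles* $\psi_j$, which absorb the biases and output weights. It is a *sine network* if $\psi_j(t)=a_j\sin(t+b_j)$. We write $\mathrm{Lip}_q(f)$ for its Lipschitz constant on $(\mathbb R^d,\|\cdot\|_q)$. Flatness is measured by
$$\kappa(w)=\frac{\|w\|_1\|w\|_\infty}{\|w\|_2^2}\ge1,\qquad \kappa(f)=\max_j\kappa(w_j).$$
Nonzero multiples of vectors in $\{0,\pm1\}^d$ have $\kappa=1$, whatever their sparsity. Gaussian vectors typically have $\kappa=O(\sqrt{\log d})$.

The vectors $g$ and $Z$ have independent standard Gaussian and standard Cauchy entries, respectively. We put $P_\gamma h(x)=\mathbb E\,h(x+\gamma Z)$. The letter $C$ denotes absolute constants, and tildes hide powers of $\log(nd)$.

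### 1.1 Our results

Say that $f$ *overfits* if its mean squared training error is at most $\sigma^2-\epsilon$, where $\sigma^2=\mathbb E[\mathrm{Var}[y|x]]$.

**Theorem A (informal version of Theorem 3.5).** *For any distribution on $[-1,1]^d\times[-1,1]$, with high probability every overfitting network of width $k\le n$ satisfies*
$$\mathrm{Lip}_\infty(f)\ge\tilde\Omega\Big(\frac{\epsilon}{\Gamma}\sqrt{\frac nk}\Big),\qquad \Gamma=\min\{\kappa(f),\,k^{1/3},\,d^{1/3}\}.$$
*For sine networks one can take $\Gamma=1$.*

**Theorem B (informal version of Theorems 3.6 and 3.7).** *For $1\le q\le2$ and any distribution on the unit $\ell_q$ ball, with high probability every overfitting network of width $k\le n$ satisfies*
$$\mathrm{Lip}_q(f)\ge\tilde\Omega\big(\epsilon\,(1+n^{1-1/q}/\sqrt k)\big).$$
*This bound, and Theorem A for flat or sine networks, are optimal up to logarithms.*

In all the sharp cases, $k$ neurons improve on one neuron by a factor $\sqrt k$, until the trivial bound $\Omega(\epsilon)$ is reached.

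**Difference between our results and Wu et al. (2023).** We keep their arbitrary distributions, drop their bound on the weights, and gain a polynomial factor in $d$ for all $q\ge2$. Our results have two limitations.

- We measure the Lipschitz constant on all of $\mathbb R^d$, a relaxation also considered by Bubeck et al. (2021). The proof of Wu et al. uses it only on the unit ball.
- For $q>2$, with both the activation and the weights unrestricted, we do not know whether the loss $\min(k,d)^{1/3}$ can be removed.

**Practical implications.** Fix $\epsilon$ and require $\mathrm{Lip}_\infty(f)=O(1)$. A two-layer network with ternary first layer then needs $\tilde\Omega(n)$ neurons to overfit, and every two-layer network needs $\tilde\Omega(n^{3/5})$. Padding the inputs with polynomially many covariates raises the parameter count but does not change these requirements.

## 2 Related Work

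**Robust interpolation problem.** The closest earlier result is the following.

**Theorem 2.1 (Wu et al., 2023, informal).** *Consider a class with a Lipschitz parametrization by $p$ polynomially bounded parameters. For any norm and any distribution on its unit ball, with high probability every overfitting member has Lipschitz constant $\tilde\Omega(\epsilon\sqrt{n/p})$.*

Shmalo (2026) proved the conjecture of Bubeck et al. up to one logarithm for piecewise linear activations with arbitrary weights, on spherical or Gaussian data. Peter (2026) treats log-concave covariates. Both results are Euclidean and rely on concentration of the data.

**Complexity of two-layer networks.** The distribution-free bounds of Bach (2017), Husain and Balle (2021) and Vardi et al. (2022) involve norms of the weights. Neurons can cancel, so these norms can be much larger than the Lipschitz constant.

**Borrowed ideas.** Unbiased random compression goes back to Maurey and was developed for networks by Daniely and Granot (2019). Our random partition is the random binning of Rahimi and Recht (2007), applied to frequencies. The substitution $H\mapsto H|H|$ comes from the proof of Cheeger's inequality. Our frequency filter is the classical Jackson–Stechkin operator. Bounding individual neurons by the Lipschitz constant of their sum is done for kinks by Shmalo (2026).

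## 3 A Width Law of Robustness

Proofs not given in this section are in the appendix.

**Setting.** The pairs $(x_i,y_i)$ are i.i.d. with $|y_i|\le1$. We assume $0<\epsilon\le\sigma^2$, $0<\delta<1/2$ and $n\ge C\epsilon^{-2}\ln(2/\delta)$. Overfitting means
$$\frac1n\sum_{i=1}^n(y_i-f(x_i))^2\le\sigma^2-\epsilon.\tag{1}$$
In the lemmas, the $x_i$ are fixed and the $z_i$ are independent centered variables, each confined to an interval of length 2.

Let $N$ be the least power of two above $(C_1nd/\delta)^{10}$, and let $r=\lceil C_0\ln N\rceil$. We write $A\lesssim B$ for $A\le Cr^CB$. A quantity is *negligible* if it is at most $N^Ce^{-r/C}$, with $C$ independent of $C_0$ and $C_1$. We choose $C_0$ so that negligible quantities are at most $N^{-10}$, and then $C_1$ so that $r^{10}\le N$.

### 3.1 A Lipschitz lower bound in the $\ell_\infty$ norm

**Motivation.** On the cube, the wave $e^{\mathrm i\langle\xi,x\rangle}$ can be described by about $\|\xi\|_1^2$ bits. So $k$ waves with $\|\xi\|_1\approx a$ and total root mean square amplitude $M$ should have correlation about $Ma\sqrt{k/n}$ with noise. The law follows if $M\lesssim\mathrm{Lip}_\infty(f)/a$.

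**Challenge.** The Euclidean version of this amplitude bound follows from Parseval's identity. Here the gradient is bounded in $\ell_1$, where orthogonality is unavailable: many dense vectors can sum to a sparse one, with a different support at each $x$. Moreover, the data may sit where the waves align, and rounding neurons separately destroys their cancellations.

Our first lemma gives two substitutes for Parseval's identity. For $H:\mathbb R^D\to\mathbb R$, put $M_s(H)^2=\sup_y\mathbb E\,H(y+sg)^2$.

**Lemma 3.1 (Amplitude).** *Let $H$ be smooth and bounded, with $\|\nabla H\|_1\le\Lambda$ everywhere.*

*(i) If $\widehat H$ is supported in $[-\lambda,\lambda]^D$ and $|\mathbb EH(y+sg)|\le\eta$ for all $y$, then*
$$M_s(H)\le2\eta+Cs^2\lambda\Lambda\ln(2D).$$

*(ii) If $|\mathbb EH(y+TZ)|\le\eta$ for all $y$, then for $s=32rDT$,*
$$M_s(H)\le C\big(\eta+T\Lambda\ln(2D)+De^{-r^2/2}\|H\|_\infty\big).$$

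The second lemma turns amplitude into a bound on correlation with noise. It rounds all frequencies with shared Poisson processes. This acts on first and second moments exactly like Cauchy noise on the input, so cancellations survive.

For $h=\sum_j\phi_j(\langle w_j,\cdot\rangle)$ with bounded profiles, the *spectrum* is the set of all $\tau w_j$ with $\tau\in\operatorname{supp}\widehat\phi_j$. For a linear map $S:\mathbb R^d\to\mathbb R^D$, put $M_{s,S}(h)^2=\sup_x\mathbb E\,h(x+sS^\top g)^2$.

**Lemma 3.2 (Correlation).** *Fix $\gamma>0$ and $x_1,\dots,x_n\in[-\rho,\rho]^d$. With probability at least $1-\delta'$, the following holds for all $k,S,s,\omega_1,\omega_2$. Let $h$ have at most $k$ bounded profiles, pairwise non-parallel weights, and spectrum in $\{\|\xi\|_1\le\omega_1,\ \|S\xi\|_2\le\omega_2\}$. Then*
$$\Big|\sum_iz_iP_\gamma h(x_i)\Big|\le C\sqrt{nkK\Big(1+\omega_1\gamma+\frac{\omega_1\rho^2}\gamma\Big)\ln\frac{2d}{\delta'}}\ \Big(M_{s,S}(h)+e^{-r/2}\|h\|_\infty\Big),$$
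*where $K=1+2rs\omega_2$. If the spectrum consists of at most $2k$ nonzero points, one can take $K=2$.*

A *chart* for a network $f$ is a linear map $S:\mathbb R^d\to\mathbb R^D$, with $D\le N$, such that
$$\|\xi\|_1\le\|S\xi\|_1\le4\|\xi\|_1\quad\text{on }\operatorname{span}(w_1,\dots,w_k).$$
Put $\kappa_S=\max_j\kappa(Sw_j)$. The identity is always a chart.

**Lemma 3.3 (Decomposition).** *Let $f$ have width $k\le n$, chart $S$, and $\mathrm{Lip}_\infty(f)\le1$. There are a vector $v$ with $\|v\|_1\le2\sqrt r$ and networks $h_{a,b}$, indexed by powers of two $a\in[N^{-2},N^2)$ and $b\in[N^{-1},N)$, with the following properties.*

1. *The weights of $h_{a,b}$ are pairwise non-parallel multiples of weights of $f$. Its profiles are bounded by $N^C$, and $\mathrm{Lip}_\infty(h_{a,b})\le17r$.*
2. *On its spectrum, $\|\xi\|_1/a$ and $\|S\xi\|_2/b$ lie in $[1/(2r^2),2r^2]$. If $f$ is a sine network, the spectrum has at most $2k$ points.*
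3. *$\mathbb Eh_{a,b}(x+r^3b^{-1}S^\top g)$ and $\mathbb Eh_{a,b}(x+2r^3a^{-1}S^\top Z)$ are negligible, uniformly in $x$.*
4. *The function $f-\langle v,\cdot\rangle-\sum_{a,b}P_{1/(4a)}h_{a,b}$ varies by $\lesssim1/n$ on $[-1,1]^d$.*

Together these give the main estimate.

**Lemma 3.4.** *Fix $x_1,\dots,x_n\in[-1,1]^d$. With probability at least $1-\delta/2$, every network $f$ of width $k\le n$ and every chart $S$ for it satisfy*
$$\Big|\sum_iz_i\big(f(x_i)-f(0)\big)\Big|\lesssim\Gamma\sqrt{nk}\;\mathrm{Lip}_\infty(f),$$
*where $\Gamma=\min\{\kappa_S,D^{1/3}\}$. For sine networks one can take $\Gamma=1$.*

*Proof.* For every $a$ and every integer $u$, apply Lemma 3.2 to the points $ux_i$, with $\gamma=1/(4a)$, $\rho=|u|$ and $\delta'=\delta/(N(1+u^2))$. Also require $\|\sum_iz_ix_i\|_\infty\lesssim\sqrt n$, which follows from Hoeffding's inequality. These events do not depend on $f$ or $S$, and they all hold with probability at least $1-\delta/2$.

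Scale so that $\mathrm{Lip}_\infty(f)\le1$ and apply Lemma 3.3. The linear part and the remainder contribute $\lesssim\sqrt n$. There are $\lesssim1$ pairs $(a,b)$, so it suffices to treat one function $h=h_{a,b}$. Put $\omega_1=2r^2a$ and $\omega_2=2r^2b$.

We apply Lemma 3.1 to the functions $y\mapsto h(x+S^\top y)$, for which $\Lambda\le68r$. There are two choices of $s$.

- Take $s=r^3/b$. On the spectrum, $\|S\xi\|_\infty\lesssim\min\{\kappa_Sb^2/a,\ b\}$. Part (i) gives $M_{s,S}(h)\lesssim\min\{\kappa_S/a,\ 1/b\}$, and here $K\lesssim1$.
- Take $T=2r^3/a$ and $s=32rDT$. Part (ii) gives $M_{s,S}(h)\lesssim1/a$. Here $K\lesssim1+Db/a$, and $K=2$ for sine networks.

Since $\min\{a/b,\sqrt{1+Db/a}\}\le2D^{1/3}$, one of the choices gives $\sqrt K\,(M_{s,S}(h)+e^{-r/2}\|h\|_\infty)\lesssim\Gamma/a$. Thus $F(u)=\sum_iz_iP_\gamma h(ux_i)$ satisfies
$$|F(u)|\lesssim\Gamma\sqrt{nk}\ \frac{1+a|u|}{a}\sqrt{\ln(2+|u|)}\qquad(u\in\mathbb Z).\tag{2}$$

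It remains to show $|F(1)-F(0)|\lesssim\Gamma\sqrt{nk}$. If $\omega_1\ge1/2$, then $1/a\lesssim1$ and (2) suffices.

Otherwise let $\ell=\lfloor1/\omega_1\rfloor$. The function $F$ is bounded on $\mathbb R$ and has spectrum in $[-1/\ell,1/\ell]$. Fix a Schwartz function $\vartheta$ whose Fourier transform equals 1 near $[-1,1]$ and is supported in $(-\pi,\pi)$. The sampling formula $F(u)=\sum_{m\in\mathbb Z}F(m\ell)\vartheta(u/\ell-m)$ gives
$$|F(1)-F(0)|\le\frac C\ell\sum_m\frac{|F(m\ell)|}{(1+|m|)^4}.$$
Now use (2), together with $a\ell\le1$, $\ell\le N^2$ and $1/\ell\lesssim a$. ∎

We will use the following theorem of Talagrand (1990).

**(T)** Every $m$-dimensional subspace of $L_1$ embeds linearly, with distortion at most 2, into $\ell_1^D$ for some $D\le Cm\ln(2m)$.

**Theorem 3.5.** *Suppose $\|x\|_\infty\le1$ almost surely. With probability at least $1-\delta$, every network of width $k\le n$ that satisfies (1) has*
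$$\mathrm{Lip}_\infty(f)\ge\frac{\epsilon}{C\,\Gamma\ln^C(2nd/\delta)}\sqrt{\frac nk},\qquad\Gamma=\min\{\kappa(f),k^{1/3},d^{1/3}\}.$$
*For sine networks one can take $\Gamma=1$.*

*Proof.* We use the noise decomposition of Bubeck and Sellke. Let $f^*(x)=\mathbb E[y|x]$, let $z_i=y_i-f^*(x_i)$, and let $L$ be the Lipschitz constant of $f$. With probability at least $1-\delta/2$, the averages of $z_i^2$, $z_if^*(x_i)$ and $z_i$ are all within $\eta=C\sqrt{\ln(2/\delta)/n}\le\epsilon/14$ of their means.

By (1), some $|f(x_i)|\le2$, so $|f(0)|\le2+L$. Also $(y_i-f(x_i))^2\ge z_i^2+2z_i(f^*(x_i)-f(x_i))$. Hence
$$\frac\epsilon2\le2L\eta+\frac2n\sum_iz_i\big(f(x_i)-f(0)\big).\tag{3}$$
Condition on the $x_i$ and apply Lemma 3.4. The identity chart gives the bound with $\kappa(f)$ and the bound for sine networks. Applying (T) to the span of the weights gives a chart with $D\lesssim\min(k,d)$, and hence the remaining bounds. ∎

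### 3.2 A Lipschitz lower bound in every $\ell_q$ norm

**Motivation.** Composing a network with a linear map preserves its width. The bound for the cube therefore transfers to linear images of cubes, and these approximate every $\ell_q$ ball with $q\ge2$. For $q<2$ we also rescale the coordinates according to the sample.

Put $\theta=\min\{1/2,\,1-1/q\}$.

**Theorem 3.6.** *Let $1\le q\le\infty$ and suppose $\|x\|_q\le1$ almost surely. With probability at least $1-\delta$, every network of width $k\le n$ that satisfies (1) has*
$$\mathrm{Lip}_q(f)\ge\frac\epsilon C\max\Big\{1,\ \frac{n^\theta}{\Gamma\sqrt k\,\ln^C(2nd/\delta)}\Big\}.$$
*Here $\Gamma=1$ if $q\le2$ or if $f$ is a sine network, and $\Gamma=\min(k,d)^{1/3}$ otherwise.*

**Tightness of our bound.** One construction matches all the sharp cases, jointly in $n$, $k$ and $\epsilon$.

**Theorem 3.7.** *Let $1\le q\le\infty$, $k\le n$ and $0<\epsilon\le1$. There is a distribution on the unit $\ell_q$ ball, with $d=O(n^2)$ and $\sigma^2=1$, for which the following holds with probability at least $0.9$. Some ReLU network with $2k$ neurons and some sine network of width $k$ each satisfy (1), $\kappa(f)\le C\sqrt{\ln(2n)}$, and*
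$$\mathrm{Lip}_q(f)\le C\epsilon\Big(1+n^\theta\sqrt{\ln(2n)/k}\Big).$$

In particular, for $q<2$ the law $\sqrt{n/k}$ is false. On this distribution, the width needed for $\tilde O(1)$-Lipschitz interpolation is $\tilde\Theta(n^{2-2/q})$.

## 4 A Third Layer Removes the Gain

Theorem 2.1 covers general parametrized classes. In that generality no power of $d$ can be gained, even for uniform data.

**Theorem 4.1.** *Let $n$ be large and $d=\lceil\sqrt n\rceil$. Let $x$ be uniform on $\{\pm1\}^d$ and $y$ an independent uniform sign. With probability at least $0.9$, some ReLU network with two hidden layers and $O(n)$ parameters has training error at most $1/2$ and $\mathrm{Lip}_\infty(f)=O(\log n)$.*

On the same data, a fully connected two-layer network with $O(n)$ parameters has width $O(\sqrt n)$. By Theorem 3.5 it needs Lipschitz constant $\tilde\Omega(n^{1/12})$, and $\tilde\Omega(n^{1/4})$ if it is flat or a sine network. The construction is a Lipschitz version of the lookup tables used for memorization with $O(\sqrt n)$ neurons (Yun et al., 2019).

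## 5 Conclusions

For two-layer networks, a dimension-free law of robustness needs neither isoperimetry nor a Euclidean norm. We determined it up to logarithms for all networks in $\ell_q$ with $q\le2$, for sine networks in every $\ell_q$, and for flat networks in $\ell_\infty$. It remains open whether flatness can be dropped, and whether the Lipschitz constant can be measured on the unit ball alone.

## A Missing proofs

### A.1 Proof of Lemma 3.1

**(i)** Let $m=2+\ln D$ and $M=\sup_y\|H(y+sg)\|_{L^m}$, so that $M_s(H)\le M<\infty$.

By the spectral assumption, $\partial_lH$ is a convolution of $H$ along $e_l$ with a kernel of $L^1$ norm at most $C\lambda$. Hence $\|\partial_lH(y+sg)\|_{L^m}\le C\lambda M$ for every $y$ and $l$. Since $D^{1/m}\le e$, the same bound holds for $\max_l|\partial_lH(y+sg)|$.

Pisier's (1986) Gaussian inequality states that
$$\|H(y+sg)-\mathbb EH(y+sg)\|_{L^m}\le Cs\sqrt m\,\big\|\,\|\nabla H(y+sg)\|_2\big\|_{L^m}.$$
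Using $\|\nabla H\|_2^2\le\Lambda\|\nabla H\|_\infty$ and taking the supremum over $y$,
$$M\le\eta+Cs\sqrt{m\Lambda\lambda M}\le\eta+\frac M2+Cs^2m\Lambda\lambda.$$

**(ii)** Write $M=M_s(H)$, fix $y$, and put $X=y+sg$. By the hypothesis and Jensen's inequality,
$$\mathbb EH(X)^2\le2\eta^2+2\,\mathbb E\big(H(X+TZ)-H(X)\big)^2.\tag{4}$$

Let $\mathcal E=\{\|Z\|_2\le32D\}$. We have $\Pr(|Z_l|>t)\le2/(\pi t)$ and $\mathbb E[Z_l^2;|Z_l|\le t]\le2t/\pi$. Truncation at $32D$ and Markov's inequality give $\Pr(\mathcal E^c)\le1/(8\pi)$. For fixed $Z$, the mean square difference in (4) is at most $4M^2$. So $\mathcal E^c$ contributes at most $M^2/\pi$ to the right side of (4).

On $\mathcal E$ we use $\Phi=H|H|$ and the inequality $(u-v)^2\le2\big|u|u|-v|v|\big|$. Move from $X$ to $X+TZ$ one coordinate at a time. Every point on this path has the form $X+y'$ with $\|y'\|_2\le s/r$.

For such $y'$, the log-likelihood ratio of the law of $X+y'$ to that of $X$, evaluated at $X+y'$, exceeds 2 with probability at most $e^{-r^2/2}$. Since $|\partial_l\Phi|\le2\Lambda\|H\|_\infty$, we get
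$$\mathbb E_g|\Phi(X+TZ)-\Phi(X)|\le\sum_lT|Z_l|\Big(e^2\,\mathbb E|\partial_l\Phi(X)|+2\Lambda\|H\|_\infty e^{-r^2/2}\Big).$$

Finally, $\mathbb E[|Z_l|;\mathcal E]\le C\ln(2D)$ and $\sum_l\mathbb E|\partial_l\Phi(X)|\le2\Lambda M$. Taking the supremum over $y$ in (4),
$$M^2\le2\eta^2+\frac{M^2}\pi+CT\Lambda\ln(2D)\big(M+De^{-r^2/2}\|H\|_\infty\big).$$
Solving for $M$ proves the claim. ∎

### A.2 Proof of Lemma 3.2

**The good event.** Put $\nu=(\gamma^2+\rho^2)/(4\gamma)$. Then $|2+(\mathrm ix_{il}-\gamma)/\nu|\le2$, so there are complex numbers of modulus one with
$$\zeta_{il}+\zeta'_{il}=2+(\mathrm ix_{il}-\gamma)/\nu.$$
For $\mathbf m=(m_l,m_l')_{l\le d}\in\mathbb Z^{2d}$, write $\zeta_i^{\mathbf m}=\prod_l\zeta_{il}^{m_l}(\zeta'_{il})^{m'_l}$. For finite $A\subset\mathbb Z^{2d}$, let $V_A\subset\mathbb C^n$ be the span of the vectors $(\zeta_i^{\mathbf m})_{i\le n}$ with $\mathbf m\in A$.

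At most $(4d)^{2t}$ connected sets of size $t$ contain $0$, because each is the range of a nearest-neighbor walk of length $2(t-1)$. For such a set, the real and imaginary parts of $V_A$ span a real space of dimension at most $2t$. Its unit sphere has a $1/2$-net of size at most $5^{2t}$.

Apply Hoeffding's inequality to all net points and sum over $t$. With probability at least $1-\delta'$,
$$\Big|\sum_iz_iv_i\Big|\le\Xi\sqrt{|A|}\,\|v\|_2,\qquad\Xi=C\sqrt{\ln(2d/\delta')},\tag{5}$$
for every finite connected $A\ni0$ and every $v\in V_A$. Fix such a $z$. All expectations below are over auxiliary randomness.

**Rounding.** First suppose that $h(x)=\int e^{\mathrm i\langle\xi,x\rangle}\,d\mu(\xi)$ for a finite complex measure $\mu$. It is supported on segments $I_j\subset\mathbb Rw_j$, centered at $0$, on which $\|\xi\|_1\le\omega_1$ and $\|S\xi\|_2\le\omega_2$.

Let $J_l,J_l'$ be independent two-sided Poisson counting processes of rate $\nu$ that vanish at $0$. Put $\mathbf J(\xi)=(J_l(\xi_l),J'_l(\xi_l))_{l\le d}$. If $t=\xi_l-\xi'_l\ge0$, the increments in coordinate $l$ have generating function
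$$\exp\big(\nu t(\zeta_{il}+\zeta'_{il}-2)\big)=e^{t(\mathrm ix_{il}-\gamma)}.$$
The case $t<0$ follows by conjugation. Therefore
$$\mathbb E\,\zeta_i^{\mathbf J(\xi)-\mathbf J(\xi')}=e^{\mathrm i\langle\xi-\xi',x_i\rangle-\gamma\|\xi-\xi'\|_1}=\mathbb E\,e^{\mathrm i\langle\xi-\xi',\,x_i+\gamma Z\rangle}.\tag{6}$$
Almost surely, $\mathbf J(I_j)$ is a nearest-neighbor path through $0$. Its expected size is at most $1+4\nu\omega_1$.

**Cells.** Independently, draw a standard Gaussian matrix $G\in\mathbb R^{r\times D}$ and a uniform $U\in[0,1)^r$. Assign $\xi$ to the cell $\lfloor sGS\xi+U\rfloor\in\mathbb Z^r$. Counting integer crossings in each coordinate shows that $I_j$ meets at most $K=1+2rs\omega_2$ cells in expectation.

Let $t\in\mathbb R^r$ have independent entries with density $(1-\cos u)/(\pi u^2)$. Their characteristic function is $(1-|\cdot|)_+$, so
$$\Pr(\xi,\xi'\text{ lie in the same cell})=\mathbb E\,e^{\mathrm i\langle\xi-\xi',\,sS^\top G^\top t\rangle}.\tag{7}$$

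For a cell $c$, put $v_{c,i}=\int_c\zeta_i^{\mathbf J(\xi)}d\mu(\xi)$. By (6) and (7),
$$\mathbb E\sum_cv_{c,i}=P_\gamma h(x_i),\qquad\mathbb E\sum_c|v_{c,i}|^2=\mathbb E\,h(x_i+\gamma Z+sS^\top G^\top t)^2.$$

Let $A_c$ be the union of the paths $\mathbf J(I_j)$ over all $j$ for which $I_j$ meets $c$. When nonempty, it is connected and contains $0$. Moreover $v_c\in V_{A_c}$. By independence, $\mathbb E\sum_c|A_c|\le kK(1+4\nu\omega_1)$. Apply (5) in each cell and then Cauchy–Schwarz:
$$\Big|\sum_iz_iP_\gamma h(x_i)\Big|^2\le\Xi^2kK(1+4\nu\omega_1)\sum_i\mathbb E\,h(x_i+\gamma Z+sS^\top G^\top t)^2.\tag{8}$$

If the spectrum consists of at most $2k$ nonzero points, then $\mu$ is automatically a finite measure. In this case include $j$ in $A_c$ only when $I_j\cap c$ contains a point of the spectrum. There are at most $2k$ such pairs $(j,c)$, so (8) holds with $K=2$.

**General profiles.** Multiply each $\phi_j(u)$ by $(\sin(\eta u)/(\eta u))^2$. Its Fourier transform becomes integrable, and the support grows by at most $2\eta$ on each side. Apply (8) and let $\eta\to0$. By dominated convergence, (8) holds for $h$.

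Given $t$, the vector $G^\top t$ has the law of $\|t\|_2\,g$. If $\|t\|_2\ge1$, this is a standard Gaussian plus an independent vector, so the conditional expectation in (8) is at most $M_{s,S}(h)^2$. The density of each entry of $t$ is at most $1/(2\pi)$, so $\Pr(\|t\|_2<1)\le\pi^{-r}$. Since $4\nu=\gamma+\rho^2/\gamma$, the lemma follows. ∎

### A.3 Proof of Lemma 3.3

**Normalizing the profiles.** Merge parallel neurons and scale so that $\|w_j\|_1=1$. Fix $j$ and let $g^\perp$ be standard Gaussian on $w_j^\perp$. The function
$$t\mapsto\mathbb Ef(t\operatorname{sign}(w_j)+Rg^\perp)$$
is 1-Lipschitz, and neuron $j$ contributes $\psi_j(t)$ to it.

Every other profile is smoothed by a Gaussian whose standard deviation is a positive multiple of $R$. Its contribution has bounded first derivative and second derivative $O(1/R)$. Letting $R\to\infty$ along a subsequence shows that $\psi_j$ is a linear function plus a 1-Lipschitz function. We may therefore write
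$$f=c+\langle v_0,\cdot\rangle+\sum_j\psi_j(\langle w_j,\cdot\rangle),\qquad\|\psi_j'\|_\infty\le1.$$

A Fourier multiplier $m(\xi)$ acts on profile $j$ by $\tau\mapsto m(\tau w_j)$. We estimate one-dimensional kernels by
$$\|\check\mu\|_1\le C(\|\mu\|_2\|\mu'\|_2)^{1/2},\tag{9}$$
which follows from Cauchy–Schwarz and Plancherel's theorem.

Call $m$ *small* if, on each line $\tau\mapsto\tau w_j$, its $L^2$ norm is negligible and its derivative has $L^2$ norm at most $N^C$. By (9), applying a small multiplier to the $\psi_j'$ produces a negligible gradient. The derivative condition holds for every multiplier below, because all scales lie between $N^{-C}$ and $N^C$ and the tails decay exponentially.

**The filter.** Define
$$\varphi(u)=\sum_{m=1}^r\alpha_me^{-m^2u},\qquad\alpha_m=2(-1)^{m+1}\binom{2r}{r+m}\Big/\binom{2r}r.$$
Then $\sum_m|\alpha_m|\le2\sqrt r$. For a scalar standard Gaussian $g_1$, the binomial theorem gives
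$$1-\varphi(u)=\binom{2r}r^{-1}\mathbb E\big(2\sin(\sqrt{u/2}\,g_1)\big)^{2r}.$$
Consequently, for $u\ge0$,
$$|1-\varphi(u)|\le r!\,u^r,\qquad|\varphi(u)|\le2\sqrt r\,e^{-u}.\tag{10}$$

Put $A_a(\xi)=\varphi(\|\xi\|_1/a)$ and $B_b(\xi)=\varphi(\|S\xi\|_2^2/b^2)$, and let
$$m_{a,b}=e^{\|\xi\|_1/(4a)}(A_{2a}-A_a)(B_{2b}-B_b).$$
This is a linear combination of products of Cauchy and Gaussian characteristic functions, with all Cauchy scales positive. So it is the Fourier transform of an absolutely continuous signed measure of total variation at most $16r$. It vanishes at $0$.

**The pieces.** Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[r^{-2},r^2]$ and supported in $[1/(2r^2),2r^2]$, with $|\chi_0'|\le Cr^2$. Put $\chi(\xi)=\chi_0(\|\xi\|_1/a)\chi_0(\|S\xi\|_2/b)$. Define $h_{a,b}$ by applying $\chi m_{a,b}$ to each profile.

On each line this multiplier is smooth, compactly supported and zero near the origin, so it annihilates affine functions. Property 2 follows. The new profile is obtained from $\psi'_j$ by the multiplier $(\chi m_{a,b})(\tau w_j)/(\mathrm i\tau)$, so (9) bounds it by $N^C$.

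By (10), $(1-\chi)m_{a,b}$ is small. Hence $\nabla h_{a,b}$ differs negligibly from the convolution of $\nabla f$ with the signed measure above. This proves property 1.

On the support of $\chi$, each smoothing in property 3 multiplies by at most $e^{-r}$. So property 3 also follows from (9).

**The remainder.** The multipliers $e^{-\|\xi\|_1/(4a)}m_{a,b}$ sum to
$$(A_{N^2}-A_{N^{-2}})(B_N-B_{1/N}).$$
By (10), the second factor is negligible unless $1/(rN)\le\|S\xi\|_2\le rN$. On our lines this range implies $1/(4rN)\le\|\xi\|_1\le rN^{3/2}$, where the first factor is negligibly close to 1. So the sum differs from $B_N-B_{1/N}$ by a small multiplier.

Use the same symbols for the corresponding convolution operators. We have shown that
$$B_Nf-B_{1/N}f-\sum_{a,b}P_{1/(4a)}h_{a,b}$$
has negligible gradient.

The gradient of $f$ lies in the span of the weights, so $|f(x+S^\top y)-f(x)|\le4\|y\|_\infty$. Since $\sum_m\alpha_m=1$, this gives $\|f-B_Nf\|_\infty\lesssim1/N$.

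Finally, $B_{1/N}f$ is $2\sqrt r$-Lipschitz. Its profiles are smoothed by Gaussians of standard deviation at least $N\|Sw_j\|_2\ge\sqrt N$, so their second derivatives are $\lesssim N^{-1/2}$. On the cube it therefore differs from its tangent plane at $0$ by $\lesssim k/\sqrt N\le1/n$. Taking $v=\nabla B_{1/N}f(0)$ proves property 4. ∎

### A.4 Proof of Theorem 3.6

The derivation of (3) works in every norm, with $L=\mathrm{Lip}_q(f)$. Since $|f(x_i)-f(0)|\le L$, it gives $L\ge\epsilon/C$. It remains to show that, given the $x_i$, with probability at least $1-\delta/2$,
$$\Big|\sum_iz_i(f(x_i)-f(0))\Big|\lesssim\Gamma\,n^{1-\theta}\sqrt k\,L.\tag{11}$$

**The case $q\ge2$.** The dual exponent $q'$ lies in $[1,2]$, so $\ell_{q'}^d$ embeds isometrically in $L_1$. By (T), there is $Q:\mathbb R^{d'}\to\mathbb R^d$, with $d'\le Cd\ln(2d)$, such that
$$\|\xi\|_{q'}\le\|Q^\top\xi\|_1\le2\|\xi\|_{q'}.$$
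Equivalently, $Q([-1,1]^{d'})$ contains the unit $\ell_q$ ball and is contained in twice that ball.

Write $x_i=Qx_i'$ with $x_i'$ in the cube. Then $\mathrm{Lip}_\infty(f\circ Q)\le2L$, and the weights of $f\circ Q$ span a space of dimension at most $\min(k,d)$. Lemma 3.4 and (T) give (11) with $\Gamma=\min(k,d)^{1/3}$, or with $\Gamma=1$ for sine networks.

**The case $q=2$.** Here $f\circ Q$ always has a flat chart. Let $G$ be a standard Gaussian $D\times d$ matrix with $D=Cd$. With probability at least $3/4$,
$$\tfrac12\|\xi\|_2\le D^{-1}\|G\xi\|_1\le\|\xi\|_2\quad\text{for all }\xi$$
(Figiel et al., 1977). With probability at least $3/4$, also $\|Gw_j\|_\infty\le C\sqrt{\ln(2kD)}\,\|w_j\|_2$ for all $j$.

Fix $G$ with both properties. Define $S(Q^\top\xi)=4G\xi/D$ and extend linearly. This is a chart for $f\circ Q$, and
$$\kappa(Gw_j)\le\frac{D\|Gw_j\|_\infty}{\|Gw_j\|_1}\lesssim1.$$
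Lemma 3.4 holds simultaneously for all charts, so it gives (11) with $\Gamma=1$.

**The case $q<2$.** Put $\pi_l=\frac1n\sum_i|x_{il}|^q$ and $\Delta=\operatorname{diag}(\pi_l^{1/q-1/2})$. Since $\sum_l\pi_l\le1$, Hölder's inequality gives $\|\Delta u\|_q\le\|u\|_2$.

Write $x_i=\Delta u_i$, with $u_{il}=0$ when $\pi_l=0$. From $|x_{il}|^q\le n\pi_l$ we get $u_{il}^2\le n^{2/q-1}|x_{il}|^q$, so $\|u_i\|_2\le n^{1/q-1/2}$.

Apply the case $q=2$ to $u\mapsto f(n^{1/q-1/2}\Delta u)$. Its Euclidean Lipschitz constant is at most $n^{1/q-1/2}L$, which gives (11). ∎

### A.5 Proof of Theorem 3.7

**The case $q\le2$.** Let $d\in[10n^2,20n^2]$ be a power of two. Let $x$ be uniform on $\{e_1,\dots,e_d\}$ and $y$ an independent uniform sign. The samples are distinct with probability at least $0.95$.

Let $m$ be the number of positive labels. If $m=0$, use the constant $-\epsilon$. Otherwise let $W\in\{0,\pm1\}^{k\times d}$ have independent signs in the $m$ columns of the positive samples, and zeros elsewhere. With $\psi(t)=|t|$ or $\psi(t)=(1-\cos\pi t)/2$, put
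$$f(x)=\epsilon\Big(\frac2k\sum_{j=1}^k\psi((Wx)_j)-1\Big).$$
Then $f(x_i)=\epsilon y_i$, so the training error is $(1-\epsilon)^2\le1-\epsilon$. Also $\kappa(f)=1$ and $\mathrm{Lip}_q(f)\le4\epsilon\|W\|_{q\to2}/\sqrt k$.

For $q\le2$, Chevet's (1978) inequality bounds the expected $q\to2$ norm of a Gaussian $k\times m$ matrix by $C(\sqrt k+\mathbb E\|g\|_{q'})$, where $g\in\mathbb R^m$. By Jensen's inequality, the same bound holds for random signs. Hence, with probability at least $3/4$ over $W$,
$$\|W\|_{q\to2}\le C\big(\sqrt k+n^{1-1/q}\sqrt{\ln(2n)}\big).$$

**The case $q>2$.** Let $\mathsf H$ be a symmetric $d\times d$ Hadamard matrix, and let $x$ be uniform on the unit vectors $d^{-1/q}\mathsf He_l$. The map $d^{1/q-1}\mathsf H$ sends these vectors to the $e_l$ and is a contraction from $\ell_q$ to $\ell_2$. Compose it with the network built for $q=2$.

The new weights are proportional to the rows of $W\mathsf H$. Each row has squared Euclidean norm $dm$, and so has $\ell_1$ norm at most $d\sqrt m$. By Hoeffding's inequality, with probability at least $3/4$ all entries are at most $C\sqrt{m\ln(2kd)}$ in absolute value. Some $W$ therefore gives both the Lipschitz bound and $\kappa\le C\sqrt{\ln(2n)}$. ∎

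### A.6 Proof of Theorem 4.1

Let $m$ be the least integer with $4^m\ge40n$. Let $u,v\in\mathbb R^m$ be the first two blocks of $m$ input coordinates. For $a,b\in\{\pm1\}^m$ and a table $T_{ab}\in\{0,1\}$, define
$$\beta_b(v)=(2\langle b,v\rangle-2m+1)_+,$$
$$F_a(u,v)=\Big(1-\|u-a\|_1-2\sum_l(|v_l|-1)_+-\sum_bT_{ab}\beta_b(v)\Big)_+.$$
The function $f=2\sum_aF_a-1$ has two hidden ReLU layers of width $O(\sqrt n)$, and hence $O(n)$ parameters. At vertices, $f(a,b)=1-2T_{ab}$.

Choose $T_{ab}$ to fit the first sample with $(u,v)=(a,b)$. The expected fraction of samples that repeat an earlier pair is at most $n/(2\cdot4^m)\le1/80$. By Markov's inequality, the training error is at most $1/2$ with probability at least $0.9$.

Suppose $F_a>0$. Then $\|u-a\|_1<1$, which determines $a$, and $\sum_l(|v_l|-1)_+<1/2$. The second inequality gives $\langle b+b',v\rangle<2m-1$ for $b\ne b'$, so at most one $\beta_b$ is positive. Hence $\|\nabla f\|_1\le2(m+2m+2m)=O(\log n)$ almost everywhere. ∎
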